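# Even spherical spin glasses: the exact line between subexponential and exponential equilibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Langevin dynamics for spherical spin glasses with finitely many interaction orders and no external field, started from a Gibbs-typical configuration. Let $\xi$ be the covariance function and $q_c$ the smallest minimizer of $1/(1-q)-\xi'(q)$. If $q_c=0$, or if $\xi''^{-1/2}$ is concave on $[0,q_c]$, the dynamics equilibrates in total variation in time $e^{o(N)}$, and simulated annealing samples the Gibbs measure in time $e^{o(N)}$. If the interactions are even and this condition fails, equilibration takes exponential time. For the $2+4$ model the boundary is explicit. Part of it crosses the interior of the full replica symmetry breaking phase, so a Parisi measure without gaps does not guarantee subexponential equilibration.

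---

Mean-field theory distinguishes glasses, whose states are separated by free energy barriers of order $N$, from spin glasses, whose barriers should be subextensive. The spherical $2+p$ model contains both. Crisanti and Leuzzi [1] computed its phase diagram by the replica method. They found a paramagnet (PM), phases with one-step and full replica symmetry breaking (1RSB, FRSB), and a mixed phase (1-FRSB). They also drew dynamical transition lines, obtained from a marginality condition. Behind these lines lies the question of where a system of $N$ spins loses the ability to equilibrate in less than exponential time.

Ben Arous and Jagannath [2] derived exponentially small spectral gaps from gaps in the overlap distribution. El Alaoui, Montanari and Sellke [3] proved shattering for pure spherical models of large degree. Huang, Mohanty, Rajaraman and Wu [4] proved that annealing samples in polynomial time when $\xi''(q)<(1-q)^{-2}$, a subregion of the paramagnet. The closest result with broken replica symmetry is a subexponential bound for the Ising Sherrington–Kirkpatrick model from a typical start [5]. That bound holds at every low temperature, so it does not locate a transition. Here we find the exact boundary for all even spherical models of finite degree in zero field.

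***The Model.*** Let $S=\{\sigma\in\mathbb R^N:|\sigma|^2=N\}$ with uniform probability $\lambda$, and put $R(x,y)=x\cdot y/N$. With independent standard Gaussian tensors $g^{(p)}$, let
$$H(x)=\sum_{p=2}^{\bar p}\gamma_pN^{-(p-1)/2}\langle g^{(p)},x^{\otimes p}\rangle,\qquad \xi(q)=\sum_p\gamma_p^2q^p\not\equiv0 ,$$
so that $\mathbb EH(x)H(y)=N\xi(R(x,y))$. The temperature is absorbed in $\xi$. The $2+p$ model has $\xi=\mu_2q^2/2+\mu_pq^p/p$.

The Gibbs measure is $G=e^H\lambda/Z$. The Langevin semigroup $P_t$ has generator $\Delta+\nabla H\cdot\nabla$ on $S$ and Dirichlet form $\mathcal D(f)=G(|\nabla f|^2)$. We measure equilibration by
$$d_N(t)=\int\|P_t(\sigma,\cdot)-G\|_{TV}\,G(d\sigma).$$
*Annealing with stage length $t$* starts from $\lambda$ and runs the dynamics of $(i/N)H$ for time $t$, for $i=1,\dots,N$. We write w.h.p. for "with probability tending to one".

Let $q_c$ be the smallest minimizer on $[0,1)$ of $h(q)=(1-q)^{-1}-\xi'(q)$. The criterion is
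$$q_c=0,\quad\text{or}\quad \xi''^{-1/2}\text{ is finite and concave on }[0,q_c].\tag{$\star$}$$

**Theorem 1.** (a) Suppose $(\star)$ holds. For every $\varepsilon>0$ there is $c>0$ such that w.h.p., for all smooth $f$,
$$\operatorname{Var}_Gf\le e^{\varepsilon N}\mathcal D(f)+e^{-cN}\operatorname{osc}(f)^2.\tag1$$
Moreover, w.h.p. $d_N(e^{\varepsilon N})\le e^{-cN}$, and annealing with stage length $e^{\varepsilon N}$ ends within $e^{-cN}$ of $G$ in total variation.

(b) Suppose $\xi$ is even and $(\star)$ fails. There is $c>0$ such that w.h.p. $d_N(e^{cN})\ge1/3$.

**Corollary 2.** In the $2+4$ model with $\kappa=\mu_2/\mu_4$, equilibration is subexponential in the following cases and exponentially slow in all others.

| Range | Condition |
|---|---|
| $\kappa\ge6$ | none |
| $3/8\le\kappa<6$ | $\mu_2\le\frac23(1-\sqrt{\kappa/6})^{-2}$ |
| $1/4\le\kappa<3/8$ | $\mu_2\le2\sqrt{\mu_4}-\frac34\mu_4$ |
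| $\kappa<1/4$ | $\mu_4\max_{0\le q\le1}(1-q)(\kappa+q^2)\le1$ |

For $1/4<\kappa<3/8$, slightly beyond the boundary, the support of the Parisi measure is still an interval $[0,q_P]$ with $q_P>0$.

The second row is the continuous FRSB/1-FRSB line of [1]. It meets the third at their end point $(\mu_4,\mu_2)=((4/3)^4,32/27)$.

We use four standard facts.

**(F1)** [6,7] For a probability $\zeta$ with compact support in $[0,1)$, put
$$m(q)=\zeta([0,q]),\qquad\phi(q)=\int_q^1m,\qquad\tau(q)=\int_0^q(\phi^{-2}-\xi'').$$
Then $N^{-1}\log Z\to F=\min_\zeta\frac12\int_0^1[\xi''\phi+\phi^{-1}-(1-q)^{-1}]\,dq$. The unique minimizer is the Parisi measure. It is characterized by $\int_0^q\tau$ being minimal at every point of its support.

**(F2)** [8,9] If $\xi''^{-1/2}$ is concave on $[0,q]$, then $N^{-1}\max_{|x|^2=Nq}H\to\int_0^q\sqrt{\xi''}$.

**(F3)** [9,10] Let $\|H\|$ be the largest injective norm of the $g^{(p)}/\sqrt N$. Then $\mathbb P(\|H\|>C+t)\le e^{-Nt^2/2}$, and $\|\nabla^jH(x)\|_{op}\le C\|H\|N^{1-j/2}$ for $|x|^2\le N$. Uniformly in such $x$, the spectral distribution of $\nabla^2H(x)$ approaches the semicircle law of variance $\xi''(|x|^2/N)$.

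**(F4)** [11] If the spherical Hessian of the potential has norm at most $K$, then
$$|\nabla P_tf|\le e^{Kt}P_t|\nabla f|,\qquad \operatorname{Var}_{P_t(x,\cdot)}f\le2te^{2Kt}\sup|\nabla f|^2,$$
and $\mathrm{KL}(P_1(x,\cdot)\,|\,P_1(y,\cdot))\le C_K|x-y|^2$. The heat semigroup $Q_u$ on $S$ satisfies $(Q_uf(x))^2\le e^{C|x-y|^2/u}Q_u(f^2)(y)$.

From now on $\zeta$ is the Parisi measure and $q_P$ is the top of its support.

**Lemma 3.** Condition $(\star)$ is equivalent to $\tau\ge0$, and implies $\tau=0$ on $[0,q_P]$. It passes from $\xi$ to $\beta^2\xi$ for $0<\beta<1$.

*Proof.* Assume $(\star)$. Take $\phi=\xi''^{-1/2}$ below $q_c$ and $\phi=1-q$ above. If $q_c>0$, the relations $h'(q_c)=0\le h''(q_c)$ make $\phi$ continuous and concave. So $\phi$ comes from a measure on $[0,q_c]$. Its $\tau$ is zero below $q_c$ and equals $h-h(q_c)\ge0$ above, so (F1) identifies the Parisi measure.

Conversely, let $\tau\ge0$. Since $\int_0^{q_P}\tau\le0$, we have $\tau=0$ on $[0,q_P]$. If $q_P>0$, then $\xi''^{-1/2}=\phi\le1-q$ is concave there, and $h'\le0$. Above $q_P$ we have $h-h(q_P)=\tau$. Hence $q_c\le q_P$ and $(\star)$ holds.

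Finally, $\xi'$ is strictly increasing, so any minimizer of $h$ for a smaller $\beta$ is at most any minimizer for a larger one. ∎

*Proof of Corollary 2.* Here $(\star)$ reads $q_c\le\sqrt{\kappa/6}$. For $\kappa\ge3/8$ the function $(1-q)^2\xi''$ decreases, so $h$ is unimodal. This gives the first two rows.

On the boundary in the third row, expansion gives
$$(1-q)(h-\min h)=\mu_4\big(q^2-q/2+\kappa/2-1/8\big)^2 .$$
The roots satisfy $0\le q_-<\sqrt{\kappa/6}<q_+$. On the boundary in the fourth row, the minimizers are $0$ and $(1+\sqrt{1-3\kappa})/3>\sqrt{\kappa/6}$. Monotonicity of minimizers gives both rows.

For $1/4<\kappa<3/8$, the nondegenerate minimum $q_->0$ persists beyond the boundary as a local minimum $q_P$. By continuity $\int_{q_P}^q(h-h(q_P))\ge0$ for $q\ge q_P$. So the construction in Lemma 3 still gives the Parisi measure, and $m$ is strictly increasing on $[0,q_P]$. ∎

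Put $E(q)=\int_0^q\xi''\phi$ and $V(q)=-\frac12\int_0^q\tau$. Whenever $\tau=0$ on $[0,q_P]$,
$$\tfrac12\big[E(1)+E(q)+\log(1-q)+(1-q)\tau(q)\big]=F+V(q),\qquad q\ge q_P.\tag2$$
Indeed, the two sides agree at $q_P$ and have the same derivative.

***The disorder seen from equilibrium.*** In this section assume $\tau=0$ on $[0,q_P]$. We show that the law of $H$, seen from one equilibrium configuration or from two orthogonal ones, is dominated by a single Gaussian law. Dembo and Subag [12] gave a Gaussian description of this kind for finitely many steps of symmetry breaking. The use of ancestors and bands comes from [13].

By (F1)–(F3) there is a rotation-invariant event $\Omega$, holding w.h.p., on which:

- $\|H\|\le C$ and $\log Z=NF+o(N)$;
- the Hessian spectra converge uniformly;
- $H(x)\le NE(|x|^2/N)+o(N)$ for all $|x|^2\le Nq_P$.

For $\ell\in\{1,2\}$, let $\lambda_\ell$ be the uniform law on orthogonal $\ell$-tuples $\underline\sigma$ in $S$. Define
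$$\mathbb M=\mathfrak m\,(\mathbb P\otimes\lambda_\ell),\qquad \mathfrak m(H,\underline\sigma)=1_\Omega\exp\sum_{a\le\ell}\big(H(\sigma^a)-NF\big).$$
"Invariant" will refer to simultaneous rotations of all arguments.

Take levels $0=q_0<\dots<q_k<q_{k+1}=1$. The levels up to $q_k$ form a uniform partition of $[0,q_P]$, optionally followed by one point $q_*$ with $\tau(q_*)=0\le\tau'(q_*)$. Write
$$\delta_j=q_{j+1}-q_j,\quad\phi_j=\phi(q_j),\quad m_j=(\phi_j-\phi_{j+1})/\delta_j,\quad\Xi_j=\xi'(q_{j+1})-\xi'(q_j).$$
Then $m_j$ is nondecreasing and equals $1$ when $q_j\ge q_P$. Also $\phi_j^2\xi''(q_j)\le1$ for $1\le j\le k$.

A *frame* is a family $x_j^a$ with $R(x_i^a,x_j^b)=1_{a=b}\,q_{i\wedge j}$ and $x^a_{k+1}=\sigma^a$. Let $\Pi$ project orthogonally to the whole frame. Dropping the index $a$, put $v_j=x_{j+1}-x_j$, $w_j=v_{j-1}/\delta_{j-1}-v_j/\delta_j$, and
$$W=H(x_{k+1})+\sum_{j=1}^k\big[\phi_j\nabla H(x_j)\cdot w_j-(m_j-m_{j-1})H(x_j)\big].$$
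For a fixed frame, let $\mathbb Q$ be the Gaussian probability law
$$\mathbb Q(dH)\propto\exp\Big(\sum_aW^a-\frac{N^2}2\sum_a\sum_{j=1}^k|\Pi\nabla H(x_j^a)|^2\Big)\mathbb P(dH).\tag3$$

**Proposition 4.** Let $\varepsilon>0$. If the partition is fine enough and $N$ is large, $\underline\sigma$ can be completed to a random frame so that $\mathbb M(B)\le e^{\varepsilon N}\mathbb Q(B)$ for every invariant set $B$ of disorders and frames.

*Proof.* Choose $x_j^a$ successively for $j=k,\dots,1$. Given the vectors already chosen, its allowed positions form a sphere. This sphere has center $o=(q_j/q_{j+1})x_{j+1}^a$ and squared radius $Nq_j\delta_j/q_{j+1}$, and is parallel to a subspace $Y$ of bounded codimension. Draw $y\sim N(0,N^{-2}I_Y)$ conditioned on $|y|\le1$, and let $x=x_j^a$ maximize $H(x)+y\cdot x$ on the sphere. Then
$$y=\Lambda(x-o)-\Pi_Y\nabla H(x),\tag4$$
where $\Lambda-\nabla^2H(x)\succeq0$ on the tangent space.

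By the area formula, the density of $(x,\Lambda)$ is at most the density of $y$ at (4), times $|x-o|$, times the tangential determinant of $\Lambda-\nabla^2H(x)$. Apply this at every step. We bound the resulting integrand on $\Omega$ as follows.

*Multipliers.* We have $w_j\in Y$ and $w_j\cdot(x_j-o)=N$. So (4) gives $N\Lambda=\nabla H(x_j)\cdot w_j+O(\sqrt N)$.

*Noise.* We have $|y|\ge|\Pi\nabla H(x_j)|$.

*Determinants.* Positivity forces $\Lambda\ge2\sqrt{\xi''(q_j)}-o(1)$. The logarithmic potential of the semicircle is concave to the right of its support. Its tangent at $\phi_j^{-1}+\phi_j\xi''(q_j)$ gives
$$N^{-1}\log\det\le\phi_j\Lambda-1-\log\phi_j-\tfrac12\phi_j^2\xi''(q_j)+o(1).$$

*Energies.* We may insert the factor $\exp\sum_j(m_j-m_{j-1})(NE(q_j)-H(x_j))$, which is at least $e^{-o(N)}$.

Now drop $1_\Omega$ and fix the frame by invariance. What remains is a constant multiple of (3), and we compute the constant.

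The gradients $\Pi\nabla H(x_j)$ are independent of $W$. Each coordinate has covariance matrix $(\xi'(q_{i\wedge j}))$, with determinant $\prod_{j<k}\Xi_j$. Different $a$ contribute independently, since $\xi(0)=\xi'(0)=0$.

The polynomials $p_j(s)=H(x_j+sv_j)-H(x_j)$ are independent, with covariances $N[\xi(q_j+ss'\delta_j)-\xi(q_j)]$, and
$$W=\sum_{j=0}^kW_j,\qquad W_j=m_jp_j(1)+\frac{\phi_{j+1}p_j'(1)-\phi_jp_j'(0)}{\delta_j}.$$
The linear coefficient of $p_j$ cancels in $W_j$. Let $\bar\phi$ interpolate the $\phi_j$ linearly, and put $E_j=\int_{q_j}^{q_{j+1}}\xi''\bar\phi$ and $u_j=\phi_j\phi_{j+1}\Xi_j/\delta_j$. Summing over the other coefficients gives
$$\operatorname{Cov}(W_j,p_j(1))=NE_j,\qquad\operatorname{Var}W_j=N\big[m_jE_j+u_j+\phi_{j+1}^2\xi''(q_{j+1})\big].\tag5$$
The areas of the $k$ spheres multiply to $\big((2\pi e)^k\prod_{j=0}^k\delta_j\big)^{N/2}e^{o(N)}$, and $\delta_k=\phi_k$. The logarithm of the constant, divided by $\ell N$, is therefore at most $o(1)$ plus
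$$\tfrac12\sum_{j<k}(u_j-1-\log u_j)+\tfrac12\log\phi_0+\tfrac12\sum_{j=0}^km_jE_j+\sum_{j=1}^k(m_j-m_{j-1})E(q_j)-F.$$
On the partition $u_j=1+O(\delta_j)$, and on $[q_P,q_*]$ we have $u_j=1$. As the mesh vanishes, the expression tends to
$$\tfrac12\log\phi(0)+\tfrac12\int_0^1m\,dE+\int_0^{q_P}(1-m)\,dE-F.$$
This is zero by (2), because $\int_0^{q_P}m\,dE=\int_0^{q_P}m/\phi=\log\frac{\phi(0)}{1-q_P}$. ∎

The covariance of $\mathbb Q$ is at most the identity. Hence, if $\Psi(H,\underline\sigma)$ is invariant and $1$-Lipschitz in the Euclidean norm of the couplings, then for each $t>0$ and large $N$ there is a number $\psi$ with
$$\mathbb M\big(|\Psi-\psi|\ge t\sqrt N\big)\le e^{-t^2N/3}.\tag6$$

***The Paramagnetic phase.*** Let $J$ be a Hamiltonian whose mixture satisfies $\tilde\xi'(q)\le q/(1-q)$. It lives on the sphere of radius $\sqrt N$ in a subspace of fixed codimension, with uniform law $\tilde\lambda$.

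Call $(J,\rho)$ *$\beta$-planted* if $\rho$ is uniform and $J-\beta N\tilde\xi(R(\cdot,\rho))$ is an independent copy of the model. This law has density $\exp(\beta J(\rho)-\beta^2N\tilde\xi(1)/2)$ with respect to the product law. It is therefore preserved by the Langevin dynamics of $\beta J$.

The next lemma rests on the classical equilibrium equation of [14]; see [15] for rigorous dynamical equations. We include a short derivation.

**Lemma 5.** Let $\beta<1$ and $\alpha>0$, and run the dynamics $\rho_t$ of $\beta J$ from a $\beta$-planted pair. For all large fixed $T$, we have $|R(v,\rho_T)|\le\alpha$ w.h.p., for any random $v$ with $|v|^2\le N$ chosen before the noise.

*Proof.* Put $\varpi=\beta^2\tilde\xi$ and $\Gamma(t)=\mathbb ER(\rho_0,\rho_t)$. By reversibility $\Gamma$ is nonnegative, decreasing and convex, so $|\dot\Gamma(t)|\le1/t$. The constant $K$ in (F4) has bounded exponential moments.

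Perturbing the potential in a direction $\psi$ changes $P_tf$ at rate
$$\int_0^tP_s(\nabla\psi\cdot\nabla P_{t-s}f)\,ds.\tag7$$
A unit change of the couplings has $|\nabla\psi|\le C$. So (F4), (7) and the Gaussian Poincaré inequality give $\operatorname{Var}R(\rho_0,\rho_t)=O_t(1/N)$.

Let $g$ be the spherical gradient of $\beta J$ at $\rho_0$. Reversibility gives
$$\dot\Gamma(t)=-\Gamma(t)+N^{-1}\mathbb E\,g\cdot\rho_t+o(1).$$
The vector $g$ is centered, and its covariance with $\beta J(x)$ is $\varpi'(R(x,\rho_0))\Pi_{\rho_0^\perp}x$. The derivative of this field in $x$ is $\varpi'(R(x,\rho_0))I$, up to a matrix of bounded rank and norm. Integrate by parts using (7), the variance bound, and $\mathbb E\sum_i\nabla x_i\cdot\nabla P_ux_i=-N\dot\Gamma(u)$. This yields
$$\dot\Gamma(t)=-\Gamma(t)+\int_0^t\varpi'(\Gamma(s))\,|\dot\Gamma(t-s)|\,ds+o(1).$$
Splitting the integral at $t/2$,
$$\Gamma(t)\le t^{-1}+\varpi'(\Gamma(t/2))(1-\Gamma(t/2))+\varpi'(1)\big(\Gamma(t/2)-\Gamma(t)\big)+o(1).$$
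Any subsequential limit of $\Gamma$ therefore decreases to some $q\le\varpi'(q)(1-q)\le\beta^2q$, so $q=0$. By a diagonal argument, $\lim_T\limsup_N\Gamma(T)=0$.

Two independent runs of length $T$ from $\rho_0$ have overlap distributed as $R(\rho_0,\rho_{2T})$. So the conditional mean of $\rho_T$ has squared norm $N\Gamma(2T)+o(N)$ in probability. By (F4), $R(v,\rho_T)$ concentrates around its conditional mean. ∎

We now cool the system while keeping it exactly in equilibrium, at the price of a small change in the disorder. Fix $s\in(0,1)$ and put $\beta=\sqrt{1-s}$. Let $J^0=\beta J+\sqrt sJ^\#$ with $J^\#$ an independent copy, and let $\rho^0$ be uniform. For $i=1,\dots,n$ set
$$J^i=J^{i-1}+\frac\beta nN\tilde\xi(R(\cdot,\rho^{i-1})).$$
Obtain $\rho^i$ by running the dynamics of $(\beta i/n)J^i$ from $\rho^{i-1}$ for time $T$.

**Lemma 6.** If $n$ and then $T$ are large enough, there is an invariant event $\mathcal A$, holding w.h.p., with
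$$\mathbb P(\rho^n\in d\rho,\ \mathcal A\mid J)\le\exp\Big(sN+(1-s)J(\rho)-\tfrac12(1-s)^2N\tilde\xi(1)\Big)\tilde\lambda(d\rho).$$

*Proof.* By induction $(J^i,\rho^i)$ is $(\beta i/n)$-planted. The shift $a=\beta(J^n-J^0)/\sqrt s$ has Cameron–Martin norm
$$|a|^2\le\frac N{sn^2}\sum_{i,j<n}\tilde\xi(R(\rho^i,\rho^j)).$$
By Lemma 5 this is at most $sN$ w.h.p.

The field $U=\sqrt sJ-\beta J^\#$ is a copy of the model, independent of $J^0$ and of the whole run. We have $J=\beta J^n+\sqrt s(U-a)$, while $(\beta J^n+\sqrt sU,\rho^n)$ is $(1-s)$-planted. So weighting by $e^{\langle U,a\rangle-|a|^2/2}$ makes $(J,\rho^n)$ exactly $(1-s)$-planted. Let $\mathcal A$ be the event that this weight is at least $e^{-sN}$. ∎

***The Full Replica Symmetry Breaking phase.*** We now prove Theorem 1(a), including the case $q_P=0$. The first step is a stable algorithm whose output law is dominated by the Gibbs measure.

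**Proposition 7.** Assume $(\star)$ and let $\delta>0$. There are an equivariant map $\sigma(H,\omega)\in S$, with $\omega$ an independent Gaussian seed, and an invariant event $\mathcal A\subset\{H\in\Omega\}$ holding w.h.p., with the following properties.

(i) $\mathbb P(\sigma\in\cdot\,,\ \mathcal A\mid H)\le e^{\delta N}G$.

(ii) For independent seeds, $|R(\sigma(\omega),\sigma(\omega'))|\le\delta$ w.h.p.

(iii) For each fixed $\theta>0$, $|\sigma(\omega\cos\theta+\omega'\sin\theta)-\sigma(\omega)|\le K_\delta\theta\sqrt N$ w.h.p.

*Proof.* We first construct a center $x$ by an incremental iteration in the spirit of [10,16]. If $q_P=0$, take $x=0$ and $L=\{0\}$.

Otherwise put $q_j=jq_P/k$. Let $x_1$ be uniform with $|x_1|^2=Nq_1$, and let $L_j=\operatorname{span}(x_1,\dots,x_j)$. Let $x_{j+1}-x_j$ have squared length $Nq_1$ and point along $\Pi_{L_j^\perp}\nabla H(x_j)$.

Given the values of $H$ and $\nabla H$ on $L_j$, the part of $H$ of degree at least two in $L_j^\perp$ keeps its original law. This follows by induction and rotation invariance. Hence $\Pi_{L_j^\perp}\nabla H(x_j)$ is Gaussian with variance $\xi'(q_j)-\xi'(q_{j-1})$ per coordinate, and in probability
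$$N^{-1}\big(H(x_{j+1})-H(x_j)\big)\to\sqrt{q_1(\xi'(q_j)-\xi'(q_{j-1}))}.$$
Put $x=x_k$ and $L=L_k$. For $k$ large, w.h.p.
$$H(x)\ge N(E(q_P)-s),\qquad|\Pi_{L^\perp}\nabla H(x)|\le s\sqrt N.\tag8$$

On $L^\perp$ consider
$$J(\rho)=H(x+\sqrt{1-q_P}\,\rho)-H(x)-\sqrt{1-q_P}\,\nabla H(x)\cdot\rho .$$
Conditionally on the iteration, this is a fresh model with
$$\tilde\xi(u)=\xi(q_P+(1-q_P)u)-\xi(q_P)-\xi'(q_P)(1-q_P)u .$$
The inequality $\tau\ge0$ says exactly that $\tilde\xi'(u)\le u/(1-u)$.

Run the cooling scheme on $J$. Build $J^\#$ by the same formula from an independent copy of $H$. Obtain $\rho^0$ and the driving noises by projecting a Gaussian vector and Brownian motions of $\mathbb R^N$. With $z$ uniform in the unit ball of $L$, output
$$\sigma=x+z+\sqrt{1-|x+z|^2/N}\;\rho^n .$$

(i) If $\rho^n$ were uniform, $\sigma$ would have density at most $(1-q_P)^{-N/2}e^{o(N)}$ with respect to $\lambda$. By (2), $F=E(q_P)+\frac12\tilde\xi(1)+\frac12\log(1-q_P)$. On $\Omega$, Lemma 6 and (8) thus bound the density of $\sigma$ by $e^{H-NF+CsN}$. Take $s$ small.

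(iii) On an event holding w.h.p., all tensor norms are bounded and all normalizations divide by quantities of order $\sqrt N$. Each step defining $x$ is then Lipschitz. So are the Langevin drifts, as functions of the current point, the $x_j$, the earlier $\rho^i$ and the copy of $H$. In Itô's formula for the squared distance between two runs, the second-order term is $O(\theta^2N)+O(1)$ and the martingale is $o(N)$. Gronwall's inequality, applied $n$ times, gives (iii).

(ii) By Lemma 5, with $T$ large, it suffices to show that the two centers have overlap $o(1)$. Let $L$ come from the first run. Run the iteration for $H|_{L^\perp}$ from the projected second seed, obtaining $\tilde x_j\in L^\perp$. Each $\tilde x_j$ is uniform on its sphere and independent of the couplings involving $L$. So $\Pi_L\nabla H(\tilde x_j)$ has the same law as at an independent uniform point of that sphere.

For independent uniform points $y,y'$ of a sphere in $\mathbb R^N$ of radius at most $\sqrt N$, we have $\mathbb E(\nabla H(y)\cdot\nabla H(y'))^2=O(N)$. Given $H$, the second-moment matrix of $\nabla H(y)$ therefore has norm $o(N)$. Since $\dim L$ is fixed, $|\Pi_L\nabla H(\tilde x_j)|=o(\sqrt N)$ in probability. By induction and the Lipschitz property, the true second run stays within $o(\sqrt N)$ of the $\tilde x_j$. ∎

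Rotating one seed into another joins some nearly orthogonal pairs by a path of small free energy cost. These pairs might carry exponentially little Gibbs mass. The next lemma extends the conclusion to almost all orthogonal pairs. Take $\ell=2$, and let $O_sf(H)=\mathbb Ef(\sqrt{1-s}H+\sqrt sH^\#)$, with $H^\#$ an independent copy.

**Lemma 8.** For every $\eta>0$ and every sufficiently small $s>0$ there is $\varepsilon_0>0$ with the following property. For large $N$, every invariant $B$ with $\mathbb M(B)\ge e^{-\varepsilon_0N}$ satisfies
$$\mathbb M\big(O_s1_B<e^{-\eta N}\big)\le e^{-\varepsilon_0N}.$$

*Proof.* Fix $\underline\sigma$ by invariance. Put $g=e^{H(\sigma^1)+H(\sigma^2)}/Z_2$, where $Z_2$ is the $\lambda_2$-integral of the numerator, so that $\mathbb Eg=1$. On $\Omega$, the Lipschitz bound on $H$ gives $Z_2\le e^{o(N)}Z^2$, hence $\mathfrak m\le e^{o(N)}g$. Also $|\log g(H)-\log g(H')|\le CN\|H-H'\|$. Consequently, on $\Omega$,
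$$O_s\sqrt g\ge e^{-C\sqrt sN}\sqrt g,\qquad O_sg\le e^{C\sqrt sN}g .$$

Put $\eta'=\eta/16$, $B'=B\cap\Omega\cap\{O_s1_B<e^{-\eta'N}\}$ and $f=1_{B'}\sqrt g$. The operator $O_s$ is a positive semidefinite contraction. Two uses of Cauchy–Schwarz give
$$e^{-2C\sqrt sN}\|f\|_2^4\le\langle f,O_s\sqrt g\rangle^2\le\langle f,O_sf\rangle\le e^{-\eta'N/2+C\sqrt sN}\|f\|_2^2 .$$
For small $s$ this gives $\mathbb M(B')\le e^{-\eta'N/4}$.

Let $\Phi$ be the Gaussian distribution function. By Gaussian isoperimetry, $\Psi=\sqrt s\,\Phi^{-1}(O_s1_B)$ is $1$-Lipschitz, unless $O_s1_B\equiv1$. Take $\varepsilon_0=s\eta'/12$. We have just shown that $\Psi\ge-\sqrt{2s\eta'N}$ on a set of $\mathbb M$-mass at least $\frac12e^{-\varepsilon_0N}$. Apply (6) with $t^2=6\varepsilon_0$. Outside mass $e^{-2\varepsilon_0N}$ we get $\Psi\ge-2\sqrt{2s\eta'N}$, that is, $O_s1_B\ge e^{-4\eta'N-o(N)}$. ∎

*Proof of (1).* Fix small $\eta$ and $s$, then $\varepsilon_0$ from Lemma 8, and then a much smaller $\delta$. Constants $C$ below depend only on $\xi$.

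*Step 1: most orthogonal pairs are joined by a path.* Let $\sigma_i=\sigma(H,\omega\cos\theta_i+\omega'\sin\theta_i)$ with $\theta_i=i\pi/2n$ and $n$ large but fixed. Let $\mathcal G$ be the event that all runs lie in $\mathcal A$, consecutive points are within $\delta\sqrt N$, and $|R(\sigma_0,\sigma_n)|\le\delta$. It holds w.h.p.

Let $\underline\sigma$ be the Gram–Schmidt orthogonalization of $(\sigma_0,\sigma_n)$. This operation sends $\lambda\otimes\lambda$ to $\lambda_2$. By Proposition 7(i), the law of $(H,\underline\sigma)$ on $\mathcal G$ is at most $e^{C\delta N}\mathbb M$.

Put $H'=\sqrt{1-s}H+\sqrt sH^\#$ with a new independent copy $H^\#$. Let $\mathfrak n$ be the invariant density of $(H',\underline\sigma)$ on $\mathcal G$ with respect to $\mathbb P\otimes\lambda_2$. The set $B=\{\mathfrak n<e^{-2\eta N}\mathfrak m\}$ has $\mathfrak n$-mass at most $e^{-2\eta N+o(N)}$. That mass equals $\mathbb E[1_{\mathcal G}\,O_s1_B(H,\underline\sigma)]$. If $\mathbb M(B)\ge e^{-\varepsilon_0N}$, Lemma 8 would bound it below by
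$$e^{-\eta N}\big(\mathbb P(\mathcal G)-e^{(C\delta-\varepsilon_0)N}\big),$$
a contradiction. So $\mathbb M(B)\le e^{-\varepsilon_0N}$. By Markov's inequality, w.h.p. over $H'$, every $\chi\ge0$ satisfies
$$\int\chi\,\mathfrak m(H',\cdot)\,d\lambda_2\le e^{2\eta N}\mathbb E[\chi(\underline\sigma)1_{\mathcal G}\mid H']+e^{-\varepsilon_0N/2}\sup\chi.\tag9$$
We prove (1) for $H'\in\Omega$, and $G$ now denotes its Gibbs measure.

*Step 2: short jumps.* Put $u=\sqrt\delta$, $\bar f=Q_uf$ and $\varphi=Q_u|\nabla f|^2$. Integrating (F4) along a geodesic gives
$$(\bar f(x)-\bar f(y))^2\le e^{C\sqrt\delta N}\varphi(y)\qquad\text{if }|x-y|\le6\sqrt{\delta N}.\tag{10}$$
We also have
$$G(\varphi)\le e^{C\sqrt\delta N}\mathcal D(f),\qquad G\big((f-\bar f)^2\big)\le e^{C\delta^{1/4}N}\mathcal D(f).\tag{11}$$
The first bound follows from $\Delta e^{H'}\le CNe^{H'}$. For the second, take $x\sim\lambda$ and $y\sim Q_u(x,\cdot)$, and integrate $\nabla f$ along the geodesic joining them. The point at any fixed fraction of this geodesic is uniform and independent of its length $D$. Moving the Gibbs weight to that point costs $e^{C\sqrt ND}$. Comparison with Euclidean Brownian motion gives $\mathbb Ee^{C\sqrt ND}\le e^{C'\sqrt uN}$.

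*Step 3: orthogonal pairs.* Take $\chi=(\bar f(\sigma^1)-\bar f(\sigma^2))^2$ in (9). On $\mathcal G$, (10) gives $\chi\le e^{C\sqrt\delta N}\sum_i\varphi(\sigma_i)$. Given $H'$, we have $\|H-H'\|\le C\sqrt s$ except with probability $e^{-N}$, and then the two Gibbs measures agree up to $e^{C\sqrt sN}$. Proposition 7(i) and (11) give
$$\int\chi\,\mathfrak m\,d\lambda_2\le e^{(2\eta+C\sqrt s+C\sqrt\delta)N}\mathcal D(f)+2e^{-\varepsilon_0N/2}\operatorname{osc}(f)^2.\tag{12}$$

*Step 4: all pairs.* Let $\nu$ be the law of $\sigma(H',\omega)$, for a new seed, conditioned on $\mathcal A$. W.h.p. $\nu\le2e^{\delta N}G$ and $\iint R^2\,d\nu\,d\nu\le2\delta^2$. By Cauchy–Schwarz, $\int R(\sigma,\cdot)^2d\nu\le2\delta$ for every $\sigma\in S$. Hence any two points both have absolute overlap at most $3\sqrt\delta$ with at least half of $\nu$, and
$$\operatorname{Var}_G\bar f\le4\iint_{|R|\le3\sqrt\delta}(\bar f(\sigma)-\bar f(\rho))^2\,G(d\sigma)\nu(d\rho).$$
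Orthogonalize the pair and use (10) and (11). The right side is at most $e^{C\sqrt\delta N}\big(\mathcal D(f)+\int\chi\,\mathfrak m\,d\lambda_2\big)$. Together with (11) and (12), this proves (1). ∎

*Proof of the rest of Theorem 1(a).* Use (1) with $\varepsilon/4$ in place of $\varepsilon$. Let $u_\sigma\in L^2(G)$ be the square root of the density of $P_t(\sigma,\cdot)$. The entropy $I(t)=\int\mathrm{KL}(P_t(\sigma,\cdot)|G)\,dG$ has $I(1)\le CN$ by (F4). By symmetry of the heat kernel, $I'=-4\mathcal D(u)$. So $\mathcal D(u)\le CNe^{-\varepsilon N}$ at some $t\le e^{\varepsilon N}$.

Apply (1) to the real and imaginary parts of $e^{i\langle u_\sigma,\gamma\rangle}$, and average over an isonormal Gaussian $\gamma$:
$$\iint\big(1-e^{-\|u_\sigma-u_\rho\|^2/2}\big)\,dG\,dG\le e^{\varepsilon N/4}\mathcal D(u)+8e^{-cN}.$$
Hellinger distance controls total variation, and $d_N$ is nonincreasing. This bounds $d_N(e^{\varepsilon N})$.

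For annealing we argue as in [4]. By Lemma 3, (1) holds for each $\beta H$ with $0<\beta\le1$, and it is classical at $\beta=0$. Changing $\beta$ by $b$ changes the Gibbs density by at most a factor $e^{C|b|N}$. By compactness, (1) holds with $\varepsilon/2$ simultaneously for all $\beta\in[0,1]$. Differentiating the variance then gives
$$\operatorname{Var}(P_tf)\le\big(\exp(-2te^{-\varepsilon N/2})+e^{-cN}\big)\operatorname{osc}(f)^2 .$$
Apply this to the bounded density of each Gibbs measure with respect to the next, and add the $N$ errors. ∎

***The shattered phases.*** From now on $\xi$ is even. Both remaining cases reduce to the following criterion.

**Lemma 9.** Let $c>0$ and $0<r-\alpha<r+\alpha<1$. Suppose that w.h.p., for all $\sigma$ outside a set of $G$-mass $e^{-cN}$,
$$G(|R(\sigma,\cdot)-r|\le\alpha)\le e^{-cN}G(R(\sigma,\cdot)>r+\alpha).\tag{13}$$
Then w.h.p. $d_N(e^{cN/2})\ge\frac12-o(1)$.

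*Proof.* Let $u_\sigma$ be $\exp(-KN(r+\alpha-R(\sigma,\cdot))_+)$, normalized in $L^2(G)$. The cap in (13) has mass at least $e^{-CN}$. So for $K$ large and $\sigma$ satisfying (13), the measure $u_\sigma^2G$ gives mass at most $2e^{-cN}$ to $\{R\le r+\alpha\}$. The gradient of the exponent vanishes elsewhere, so $\mathcal D(u)\le3K^2Ne^{-cN}$.

In equilibrium $\mathbb E\|u_{\sigma_t}-u_{\sigma_0}\|^2\le2t\mathcal D(u)$. At $t=e^{cN/2}$ the dynamics from a typical $\sigma$ therefore lies w.h.p. in $\{\rho:\|u_\rho-u_\sigma\|\le\frac12\}$. For $\rho$ satisfying (13), the vectors $u_\rho$ and $u_{-\rho}$ are almost orthogonal. So this set has $G$-mass at most $\frac12+o(1)$. ∎

Suppose that $\tau=0$ on $[0,q_P]$ but $\tau$ is negative somewhere. The statics is then PM or FRSB. Let $q_*<1$ be the right end of a component of $\{\tau<0\}$, and take $r$ in that component. Then $\tau(q_*)=0\le\tau'(q_*)$ and $V(r)<V(q_*)$. As in [3], we show that the Franz–Parisi potential [17] is not monotone. The next two lemmas give (13) for small $\alpha$.

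**Lemma 10.** For every $\alpha>0$, w.h.p. and for $\sigma$ outside exponentially small $G$-mass,
$$G(R(\sigma,\cdot)\ge q_*-2\alpha)\ge e^{N(V(q_*)-4\alpha)}.$$

*Proof.* Use Proposition 4 with $\ell=1$ and $q_k=q_*$. Let $L=\operatorname{span}(x_1,\dots,x_k)$. By (5), under $\mathbb Q$ the energy $H(x_k)$ has mean $N\int_0^{q_*}\xi''\bar\phi$ and variance at most $N\xi(1)$. The vector $\Pi_{L^\perp}\nabla H(x_k)$ is centered. Its variance is bounded along $v_k$ and is at most $N^{-2}$ in the other directions.

Put $J(v)=H(x_k+v)-H(x_k)-\nabla H(x_k)\cdot v$ for $v\in L^\perp$ with $|v|^2=N(1-q_*)$. Since $W_k=J(v_k)$, this field is planted at $v_k$ under $\mathbb Q$.

Let $\nu$ have density $e^{J-N(E(1)-E(q_*))/2}$ with respect to the uniform law on this sphere. Let $D$ be the set of $v$ with $\nu(R(v,\cdot)\ge-\alpha)\le e^{-\alpha N}$. Because $\iint_{D\times D}R\,d\nu\,d\nu\ge0$,
$$\tfrac\alpha{1+\alpha}\nu(D)^2\le e^{-\alpha N}\nu(D).$$
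The planted probability of $v_k\in D$ is $\mathbb E\nu(D)\le(1+1/\alpha)e^{-\alpha N}$.

Thus, for a fine partition and outside $\mathbb Q$-probability $e^{-cN}$,
$$v_k\notin D,\qquad H(x_k)\ge N(E(q_*)-\alpha),\qquad|\Pi_{L^\perp}\nabla H(x_k)|\le\alpha\sqrt N .$$
Here $c$ does not depend on the partition, so these bounds transfer to $\mathbb M$. Thickening the band by a bounded distance contributes the volume $(1-q_*)^{N/2}e^{o(N)}$. Now (2) and Markov's inequality give the claim. ∎

**Lemma 11.** For small $\alpha>0$, w.h.p. and for $\sigma$ outside exponentially small $G$-mass,
$$G(|R(\sigma,\cdot)-r|\le\alpha)\le e^{N(V(r)+C\alpha)}.$$

*Proof.* Let $\lambda_\sigma$ be uniform on $\{R(\sigma,\cdot)=r\}$ with total mass $(1-r^2)^{N/2}$. For $0<\theta<1$ put
$$\mathcal Z_\theta(H)=\int e^{H(\sigma)}\Big(\int e^Hd\lambda_\sigma\Big)^\theta\lambda(d\sigma).$$
We use Guerra's interpolation [18]; see [19] for the cascade identities. Take a Ruelle cascade $(\pi_\gamma)$ with overlaps $q_{\gamma\gamma'}\in[0,r]$, self-overlap $r$, and parameter function $\tilde m$ approximating $m$ on $[0,r)$. Let $z_\gamma\in\mathbb R^N$ have independent Gaussian coordinates of covariance $\xi'(q_{\gamma\gamma'})$. Let $Y_\gamma$ be independent of these, with covariance $N(q\xi'-\xi)(q_{\gamma\gamma'})$. Set
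$$\varphi(t)=\frac1N\mathbb E\log\sum_\gamma\pi_\gamma\,\mathcal Z_\theta\big(\sqrt t(H+Y_\gamma)+\sqrt{1-t}\,\langle z_\gamma,\cdot\rangle\big).$$
The derivative in $t$ of the covariance is $NA(R,q)$, where $A(R,q)=\xi(R)-\xi(q)-\xi'(q)(R-q)\ge0$ by convexity. Gaussian integration by parts gives
$$2\varphi'=(1+\theta)A(1,r)+2\theta A(r,r)-\theta(1-\theta)\mathbb E\langle A(R(\rho,\rho'),r)\rangle-\mathcal R .$$
Here $\rho,\rho'$ are two inner samples with the same $(\gamma,\sigma)$. The term $\mathcal R$ is a nonnegative combination of values of $A$ between independent outer samples. Hence $2\varphi'\le(1+\theta)(E(1)-E(r))$.

At $t=1$, the $Y_\gamma$ contribute $\frac12(1+\theta)^2\int_0^r\tilde m\,q\,\xi''$.

At $t=0$ we use, for any $b\ge1$ and uniformly in $z$,
$$\log\int e^{z\cdot\sigma}d\lambda\le\frac{|z|^2}{2b}+\frac N2(b-1-\log b)+o(N).\tag{14}$$
This follows by restricting the $N(0,I/b)$ integral to $|x|^2\ge N$. Put
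$$b=\frac1{1-r}-\tau(r),\qquad a=b-1,\qquad k_0=r-(1-r)a=(1-r)\tau(r).$$
Apply (14) to the inner integral with parameter $1+r$, and use $|\Pi_{\sigma^\perp}z|\le|z-a\sigma|$:
$$\log\int e^{z\cdot\rho}d\lambda_\sigma\le\tfrac{1-r}2|z|^2+k_0\,z\cdot\sigma+\tfrac N2k_1+o(N),\qquad k_1=(1-r)a^2+r+\log(1-r).$$
Apply (14) to the outer integral with parameter $b$. The dependence on $z$ is then $e^{|z|^2/2b_\theta}$, where $1/b_\theta=\theta(1-r)+(1+\theta k_0)^2/b$.

Put $d(q)=\int_q^rm\xi''$. Evaluate the cascade by Gaussian integration and let $\tilde m\to m$. Provided $b_\theta>d(0)$, we obtain $\limsup N^{-1}\mathbb E\log\mathcal Z_\theta\le\psi(\theta)$, where
$$2\psi(\theta)=\int_0^r\frac{\xi''}{b_\theta-d}+a-\log b+\theta k_1+(1+\theta)(E(1)-E(r))-(1+\theta)^2\int_0^rmq\xi'' .$$
We have $b-d=1/\phi-\tau$ on $[0,r]$, so the proviso holds for small $\theta$. Integrating separately over $[0,q_P]$ and $[q_P,r]$ gives
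$$\int_0^r\frac{\xi''}{b-d}=E(q_P)+\log\big(b(1-q_P)\big),\quad\int_0^r\frac{\xi''}{(b-d)^2}=\frac ab,\quad\int_0^rmq\xi''=a-E(r).$$
Also $\partial_\theta b_\theta=-b(1+k_0)$ at $\theta=0$. With (2), these identities yield
$$\psi(0)=F,\qquad\psi'(0)=\tfrac12\big[E(1)+E(r)+\log(1-r)+k_0\big]=F+V(r).$$
Choose $\theta$ small. Gaussian concentration and Markov's inequality give $\int e^Hd\lambda_\sigma\le e^{N(F+V(r)+\alpha)}$ outside exponentially small $G$-mass. The Lipschitz bound on $H$ extends this to the shell. ∎

***The 1RSB and 1-FRSB phases.*** It remains to treat $\tau\not\equiv0$ on $[0,q_P]$, which includes these two phases. As in [2], we use the Guerra–Talagrand bound, in the form of [20, Theorem 9]. Put $d(q)=\int_q^1m\xi''$ and $b=d(0)+1/\phi(0)$. For $r\in(0,1)$ and small $|y|$, it states that
$$\lim_{\alpha\downarrow0}\limsup_N\frac1N\mathbb E\log\iint_{|R-r|<\alpha}e^{H(\sigma)+H(\rho)}d\lambda\,d\lambda\le\mathcal T(y),$$
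where
$$\mathcal T(y)=\int_0^r\frac{\xi''}{b-y-d}+\frac12\sum_\pm\int_r^1\frac{\xi''}{b\pm y-d}-yr+b-1-\frac12\log(b^2-y^2)-\int_0^1mq\xi''.$$
The identity $\mathcal T(0)=2F$ is the Parisi form of (F1) [6]. Moreover $\mathcal T'(0)=\int_0^r\xi''(b-d)^{-2}-r$.

Suppose this vanished for all $r\in(0,q_P)$. Then $\xi''^{-1/2}=1/(b-d)$ there. This function would start at $\phi(0)$ and have derivative $-m$, so it would equal $\phi$, contradicting $\tau\not\equiv0$.

Hence $\inf\mathcal T<2F$ for some $r\in(0,q_P)$. By concentration and Markov's inequality, there are $c,\alpha>0$ with $r+\alpha<q_P$ such that w.h.p. the left side of (13) is at most $e^{-cN}$, outside $G$-mass $e^{-cN}$.

To bound the cap, put $r'=r+\alpha$ and $D=\{\sigma:G(|R(\sigma,\cdot)|>r')\le e^{-cN/2}\}$. We show that $G(D)$ is exponentially small. We may assume $G(D)\ge e^{-cN/4}$.

Choose an even $n$ with $\int q^nd\zeta>r'^n$, and let $H_n$ be an independent Hamiltonian with mixture $q^n$. Using $\zeta$ as a trial measure in (F1) for $\xi+sq^n$ gives, w.h.p.,
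$$N^{-1}\mathbb E_{H_n}\log G(e^{\sqrt sH_n})\le\tfrac s2\Big(1-\int q^nd\zeta\Big)+o(1).$$
Two samples from $G(\cdot\mid D)$ have $|R|>r'$ with probability at most $e^{-cN/4}$. This stays exponentially small after tilting by $e^{\sqrt{s'}H_n}$, for all $s'\le s$, if $s$ is small. Integration by parts in $H_n$ then gives
$$N^{-1}\mathbb E_{H_n}\log G(e^{\sqrt sH_n}\mid D)\ge\tfrac s2(1-r'^n)-o(1).$$
Comparing the two bounds,
$$N^{-1}\log G(D)\le-\tfrac s2\Big(\int q^nd\zeta-r'^n\Big)+o(1).$$
By evenness the two caps $\pm R>r'$ have equal mass. So (13) holds with a smaller $c$, and Lemma 9 completes the proof of Theorem 1(b). ∎

***Conclusions.*** For even spherical models of finite degree in zero field, condition $(\star)$ decides whether Langevin dynamics equilibrates from a typical configuration in subexponential time. The boundary itself is on the subexponential side. In the $2+4$ model this confirms the picture of [1]. Statics and dynamics change together on the continuous FRSB/1-FRSB line. Beyond its end point the dynamics freezes first, on the curve $\mu_2=2\sqrt{\mu_4}-\frac34\mu_4$, while the Parisi measure still has no gap.

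We have not obtained a rate for the $o(N)$ in the exponent, the slow side for mixtures with odd terms, or any statement about a direct quench.

**References**

1. A. Crisanti and L. Leuzzi, Phys. Rev. Lett. **93**, 217203 (2004).
2. G. Ben Arous and A. Jagannath, *Spectral gap estimates in mean field spin glasses*, arXiv:1705.04243.
3. A. El Alaoui, A. Montanari and M. Sellke, *Shattering in pure spherical spin glasses*, arXiv:2307.04659.
4. B. Huang, S. Mohanty, A. Rajaraman and D. X. Wu, *Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses*, arXiv:2411.09075.
5. OpenAI, *A typical-start upper bound for low-temperature SK Glauber dynamics*, preprint (2026), github.com/openai/math.
6. M. Talagrand, *Free energy of the spherical mean field model*, Probab. Theory Relat. Fields **134**, 339 (2006).
7. W.-K. Chen, *The Aizenman–Sims–Starr scheme and Parisi formula for mixed p-spin spherical models*, Electron. J. Probab. **18** (2013).
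8. W.-K. Chen and A. Sen, Commun. Math. Phys. **350**, 129 (2017).
9. B. Huang and M. Sellke, *A constructive proof of the spherical Parisi formula*, arXiv:2311.15495.
10. E. Subag, *Following the ground states of full-RSB spherical spin glasses*, Commun. Pure Appl. Math. **74**, 1021 (2021).
11. D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).
12. A. Dembo and E. Subag, *Disordered Gibbs measures and Gaussian conditioning*, arXiv:2409.19453.
13. E. Subag, *Free energy landscapes in spherical spin glasses*, arXiv:1804.10576.
14. A. Crisanti, H. Horner and H.-J. Sommers, Z. Phys. B **92**, 257 (1993).
15. G. Ben Arous, A. Dembo and A. Guionnet, Probab. Theory Relat. Fields **136**, 619 (2006); A. Dembo and E. Subag, *Dynamics for spherical spin glasses: Gibbs distributed initial conditions*, preprint (2025).
16. A. El Alaoui, A. Montanari and M. Sellke, *Optimization of mean-field spin glasses*, Ann. Probab. **49**, 2922 (2021).
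17. S. Franz and G. Parisi, J. Phys. I France **5**, 1401 (1995).
18. F. Guerra, Commun. Math. Phys. **233**, 1 (2003).
19. D. Panchenko, *The Sherrington–Kirkpatrick Model* (Springer, 2013).
20. A. Auffinger and W.-K. Chen, *On the energy landscape of spherical spin glasses*, arXiv:1702.08906.
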